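\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xf}{\mathfrak{X}}
\newcommand{\Yf}{\mathfrak{Y}}
\newcommand{\Wf}{\mathfrak{W}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of the Subdifferential Formula for Convex Operators Defined by Integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous convex integrand on a separable Banach space defines a convex operator between spaces of integrable functions. Dentcheva and Ruszczy\'nski identified the subgradients of this operator with the suitably integrable selectors of the pointwise subdifferentials. We give an elementary proof for the whole range of exponents, including the infinite ones. The selector is read off from the values of the subgradient at countably many constants. One more use of the subgradient inequality shows that it represents the subgradient everywhere. The proof needs no vector measures, separation theorem, measurable selection theorem, local property, or density of simple functions. The argument also applies to partial information and to compositions with risk functionals.
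\end{abstract}

\section*{Introduction}

In risk-averse optimization, a decision $x$ produces a random cost $F(x)$, which is evaluated by a convex nondecreasing functional $\varrho$. Optimality conditions for minimizing $\varrho(F(x))$ involve the subgradients of the operator $F$, in the sense of Valadier \cite{Val}. The basic case is
\begin{equation}\label{F}
[F(x)](\omega)=f(x(\omega),\omega),\quad \omega\in\Omega,
\end{equation}
where $f$ is a continuous convex integrand on a separable Banach space $\Yf$, and $F$ acts from $\Lc_{p'}(\Omega,\Fc,P;\Yf)$ to $\Lc_p(\Omega,\Fc,P)$, with $1\le p\le p'\le\infty$. The main theorem of Dentcheva and Ruszczy\'nski \cite[Thm.~2.1]{DR} says that the subgradients of $F$ at $x$ are exactly the operators
\[
[Sh](\omega)=\langle s(\omega),h(\omega)\rangle,\qquad s(\omega)\in\partial f(x(\omega),\omega),
\]
with $s\in\Lc_r(\Omega,\Fc,P;\Yf^*)$ and $1/p'+1/r=1/p$. Our purpose is to prove it from first principles.

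The proof in \cite{DR} first shows that a subgradient is local, that is, $S(\one_Bh)=\one_BSh$ for all events $B$. It then builds a $\Yf^*$-valued measure and obtains $s$ from the vector Radon--Nikodym theorem. After passing from simple functions to general ones, it uses separation and measurable selection to place $s(\omega)$ in the subdifferential.

Two other routes can be assembled from the literature. One applies the theory of convex integral functionals \cite{Roc,IL,CV} to $h\mapsto\Eb[Sh]$. That theory rests on measurable selection and on a description of the dual of $\Lc_{p'}(\Omega,\Fc,P;\Yf)$, which includes singular functionals when $p'=\infty$. The other route, which is the closest to ours, adapts the theorem that local operators are multiplication operators; see Arendt and Thomaschewski \cite{AT}, Mugnolo and Nittka \cite[\S4]{MN}, and the recent version of Duru, Ilter, Kitover, and Orhon \cite[Thm.~1.3]{DIKO}. There the multiplier is defined on a countable dense set of constants, and locality extends the representation to countably valued functions. The density of these functions, the continuity of the operator, and an almost surely convergent subsequence complete the argument.

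We keep the first step of this last route, a classical device that goes back at least to Dunford and Pettis \cite{DP}. The proof of locality and the entire approximation argument are replaced by the inequality
\[
Sh-\langle s,y\rangle=S(h-y)\le F(x+h-y)-F(x),
\]
in which $y$ is a constant. Outside one null set it holds for a dense set of constants, so we may fix $\omega$ and let $y$ tend to $h(\omega)$. The right-hand side vanishes in the limit. This step is our contribution. It involves no topology on the function spaces, and therefore $p'=\infty$ is not a special case. The integrability of $s$ then follows from the standard converse of H\"older's inequality, which we write out.

One point in the statement needs to be made precise. The notion of measurability for $\Yf^*$-valued functions is not specified in \cite{DR}. We use weak$^*$ measurability, which is the same as strong measurability when $\Yf^*$ is separable. When $\Yf^*$ is not separable, the statement with strong measurability is false, as we show after the proof. Thus each reading of the theorem is proved for every space $\Yf$ for which it is true.

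Sections \ref{s:minorants} and \ref{s:main} contain the complete proof. Section \ref{s:partial} applies the same argument to partial information and risk functionals. Relations between random variables are meant to hold almost surely, and vectors in $\Yf$ are identified with constant functions.

\section{Linear Minorants of a Convex Integrand}\label{s:minorants}

Let $(\Omega,\Fc,P)$ be a probability space, not necessarily complete, and let $\Yf$ be a real separable Banach space with dual norm $\|\cdot\|_*$. We abbreviate $\Lc_p(\Omega,\Fc,P)$ to $\Lc_p$, and write $\Lc_0$ for the space of all real random variables modulo almost sure equality.

\begin{definition}
A function $f:\Yf\times\Omega\to\Rb$ is a \emph{convex integrand} if $f(y,\cdot)$ is measurable for every $y$, and $f(\cdot,\omega)$ is convex and continuous for almost every $\omega$.
\end{definition}

Requiring continuity at just one point gives the same class, because a finite convex function that is continuous at one point is continuous everywhere. After setting $f=0$ on a null set, we may assume that $f(\cdot,\omega)$ is convex and continuous for every $\omega$.

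\begin{definition}\label{d:weak}
A function $s:\Omega\to\Yf^*$ is \emph{weak$^*$ measurable} if $\langle s(\cdot),y\rangle$ is measurable for every $y\in\Yf$. It belongs to $\Lc_r(\Omega,\Fc,P;\Yf^*)$ if, in addition, $\|s(\cdot)\|_*\in\Lc_r$.
\end{definition}

The function $\|s(\cdot)\|_*$ is measurable, since it equals $\sup_k\langle s(\cdot),e_k\rangle$ for any sequence $\{e_k\}$ dense in the unit ball of $\Yf$. If $h:\Omega\to\Yf$ is measurable, then so are $\langle s(\cdot),h(\cdot)\rangle$ and $f(h(\cdot),\cdot)$, because $h$ is a pointwise limit of simple functions.

For a fixed measurable $x:\Omega\to\Yf$, we define the increment
\[
g(y,\omega)=f(x(\omega)+y,\omega)-f(x(\omega),\omega).
\]
It is continuous in $y$, and $g(0,\omega)=0$. The subdifferential $\partial f(x(\omega),\omega)$ consists of all $y^*\in\Yf^*$ such that $\langle y^*,y\rangle\le g(y,\omega)$ for every $y\in\Yf$. We denote by $\Sc(x)$ the set of weak$^*$ measurable functions $s$ with $s(\omega)\in\partial f(x(\omega),\omega)$ for almost all $\omega$.

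\begin{lemma}\label{l:key}
Suppose $\Xf$ is a vector space of (classes of) measurable functions from $\Omega$ to $\Yf$ that contains the constants, and $S:\Xf\to\Lc_0$ is a linear operator such that, for every $h\in\Xf$,
\begin{equation}\label{minorant}
[Sh](\omega)\le g(h(\omega),\omega)\quad\text{for almost all }\omega.
\end{equation}
Then there is $s\in\Sc(x)$, unique up to a null set, such that $Sh=\langle s,h\rangle$ for every $h\in\Xf$.
\end{lemma}

\begin{proof}
\emph{Step 1: constant directions.}
Let $D$ be a countable dense additive subgroup of $\Yf$. For each $y\in D$, fix a real-valued version $\ell(y,\cdot)$ of $Sy$. Since $D$ is countable, there is a null set $N\in\Fc$ such that
\[
\ell(y,\omega)-\ell(z,\omega)=\ell(y-z,\omega)\le g(y-z,\omega)\quad\text{for all } y,z\in D,\ \omega\notin N.
\]
Fix $\omega\notin N$. The right-hand side tends to $0$ as $\|y-z\|\to0$, and $y$ and $z$ may be interchanged. Hence $\ell(\cdot,\omega)$ is additive and uniformly continuous on $D$. Its continuous extension $s(\omega)$ to $\Yf$ is additive, and thus linear. The inequality $\langle s(\omega),y\rangle\le g(y,\omega)$ passes from $D$ to $\Yf$ by continuity. Put $s=0$ on $N$. For $y\in\Yf$, the function $\langle s,y\rangle$ is the pointwise limit of $\one_{N^c}\ell(y_n,\cdot)$, where $y_n\in D$ and $y_n\to y$. Therefore $s\in\Sc(x)$.

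\emph{Step 2: arbitrary directions.}
Fix $h\in\Xf$. For each $y\in D$ we have $S(h-y)=Sh-\langle s,y\rangle$, and so \eqref{minorant}, applied to $h-y$, gives
\begin{equation}\label{key}
[Sh](\omega)\le\langle s(\omega),y\rangle+g(h(\omega)-y,\omega)
\end{equation}
for almost all $\omega$. Outside a single null set, \eqref{key} holds for all $y\in D$ at once. Fix $\omega$ outside this set and let $y\to h(\omega)$ within $D$. We obtain $[Sh](\omega)\le\langle s(\omega),h(\omega)\rangle$. The same argument for $-h$ gives the opposite inequality.

Finally, two functions representing $S$ agree on $D$ outside a null set, and hence are equal almost surely.
\end{proof}

\section{Subgradients of the Operator Defined by a Convex Integrand}\label{s:main}

We use the same notion of a subgradient as \cite{DR}.

\begin{definition}
Let $\Xf$ be a Banach space and let $F:\Xf\to\Lc_p$ be convex with respect to the almost sure order. The \emph{subdifferential} $\partial F(x)$ is the set of continuous linear operators $S:\Xf\to\Lc_p$ satisfying $Sh\le F(x+h)-F(x)$ for all $h\in\Xf$.
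\end{definition}

For the operator \eqref{F}, this inequality is precisely \eqref{minorant}. We now prove \cite[Thm.~2.1]{DR}.

\begin{theorem}\label{t:main}
Suppose $1\le p\le p'\le\infty$, $1/p'+1/r=1/p$, and $\Xf=\Lc_{p'}(\Omega,\Fc,P;\Yf)$. Let $F:\Xf\to\Lc_p$ be given by \eqref{F} with a convex integrand $f$, and let $x\in\Xf$. Then $S\in\partial F(x)$ if and only if there is $s\in\Lc_r(\Omega,\Fc,P;\Yf^*)$ such that $s(\omega)\in\partial f(x(\omega),\omega)$ for almost all $\omega$, and
\begin{equation}\label{rep}
Sh=\langle s,h\rangle\quad\text{for all }h\in\Xf.
\end{equation}
\end{theorem}

\begin{proof}
For such a function $s$, the operator \eqref{rep} is continuous from $\Xf$ to $\Lc_p$ by H\"older's inequality. It satisfies \eqref{minorant} by the definition of $\partial f$.

Conversely, let $S\in\partial F(x)$. Lemma \ref{l:key} provides $s\in\Sc(x)$ satisfying \eqref{rep}. It remains to check that $a=\|s(\cdot)\|_*$ belongs to $\Lc_r$. Let $\{e_k\}$ be dense in the unit ball of $\Yf$, and let $u(\omega)$ be the first $e_k$ with $\langle s(\omega),e_k\rangle\ge a(\omega)/2$. Then $u$ is measurable and $\|u(\omega)\|\le1$. For every bounded measurable $\alpha\ge0$, \eqref{rep} gives $0\le\alpha a\le 2S(\alpha u)$. Hence, with $C=2\|S\|$,
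\begin{equation}\label{holder}
\|\alpha a\|_p\le C\|\alpha\|_{p'}.
\end{equation}
If $r=\infty$, then $p=p'$, and \eqref{holder} with $\alpha=\one_{\{a\ge C+1\}}$ forces $\alpha=0$. If $r<\infty$, take $\alpha=\one_{\{a\le n\}}a^{r/p'}$, where zeroth powers equal $1$, and put $I_n=\Eb[\one_{\{a\le n\}}a^r]<\infty$. Since $1+r/p'=r/p$, inequality \eqref{holder} yields $I_n^{1/p}\le CI_n^{1/p'}$, and thus $I_n\le C^r$. Letting $n\to\infty$, we get $\Eb[a^r]\le C^r$.
\end{proof}

The rest of this section justifies Definition \ref{d:weak} and is not used in any proof.

Suppose first that $\Yf^*$ is separable, as it is when $\Yf$ is reflexive. If $s$ is weak$^*$ measurable, then $\|s(\cdot)-y^*\|_*$ is measurable for every $y^*\in\Yf^*$. Every open subset of $\Yf^*$ is a countable union of balls, so $s$ is strongly measurable. In this case, Theorem \ref{t:main} holds with the Bochner space $\Lc_r(\Omega,\Fc,P;\Yf^*)$.

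In general, strong measurability cannot be required. Take $\Omega=[0,1]$ with the Lebesgue measure, $\Yf=C[0,1]$, and $f(y,\omega)=y(\omega)$. The operator $F$ is linear and continuous, so it is its own subgradient. The only element of $\partial f(x(\omega),\omega)$ is the Dirac measure $\delta_\omega$. Distinct Dirac measures are at distance $2$, and thus $\omega\mapsto\delta_\omega$ is not separably valued on any set of full measure. A similar example for multiplication operators appears in \cite[Rem.~1.4]{DIKO}.

The same failure occurs for every separable $\Yf$ with a nonseparable dual. By Stegall's theorem \cite{Ste}, such a dual lacks the Radon--Nikodym property. This means \cite[Ch.~III]{DU} that, on some probability space, there is a bounded linear operator $T:\Lc_1\to\Yf^*$ that is not of the form $T\xi=\Eb[\xi v]$ with $v$ bounded and strongly measurable. Define $Sy\in\Lc_\infty$ by $\Eb[\xi\,Sy]=\langle T\xi,y\rangle$ for $\xi\in\Lc_1$. Lemma \ref{l:key}, with $\Xf=\Yf$, $x=0$, and the integrand $\|T\|\,\|y\|$, gives a bounded weak$^*$ measurable $s$ with $Sy=\langle s,y\rangle$. A strongly measurable version of $s$ would represent $T$. Hence $f(y,\omega)=\langle s(\omega),y\rangle$ is a counterexample.

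\section{Partial Information and Risk Functionals}\label{s:partial}

In this section, $\Xf=\Lc_{p'}(\Omega,\Gc,P;\Yf)$, where $\Gc\subseteq\Fc$ is a $\sigma$-subalgebra and $1\le p\le p'\le\infty$. This space contains the constants, so Lemma \ref{l:key} applies to it directly. The Hahn--Banach theorem for lattice-valued operators, used at this stage in \cite{DR}, is not needed.

\begin{theorem}\label{t:partial}
Suppose $F:\Xf\to\Lc_p$ is given by \eqref{F} with a convex integrand and is continuous at $x$. Then $\partial F(x)$ consists exactly of the operators $h\mapsto\langle s,h\rangle$ with $s\in\Sc(x)$. If, moreover, \eqref{F} defines an operator from $\Lc_{p'}(\Omega,\Fc,P;\Yf)$ to $\Lc_p$ that is continuous at $x$, then $\Sc(x)\subseteq\Lc_r(\Omega,\Fc,P;\Yf^*)$, where $1/p'+1/r=1/p$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:key}, every subgradient has this form. Conversely, for $s\in\Sc(x)$ and $h\in\Xf$,
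\[
F(x)-F(x-h)\le\langle s,h\rangle\le F(x+h)-F(x).
\]
Thus $h\mapsto\langle s,h\rangle$ takes values in $\Lc_p$, is continuous at $0$, and is a subgradient. For the last assertion, apply this fact with $\Gc=\Fc$, and then use Theorem \ref{t:main} and the uniqueness in Lemma \ref{l:key}.
\end{proof}

This recovers \cite[Thm.~3.1]{DR}. The additional assumption in our last assertion is not stated there, but the proof there uses the extension of $F$ to the larger space, and the assertion is false without some such assumption. Indeed, let $\Gc$ be trivial, $\Yf=\Rb$, $p=p'=1$, and $f(y,\omega)=\xi(\omega)y$ with $\xi\in\Lc_1\setminus\Lc_\infty$. Then $r=\infty$, while $s=\xi$.

We turn to the composition with a risk functional. The proof combines Lemma \ref{l:key} with the classical approach to Strassen's theorem \cite{Str}, in which a functional is extended to random directions and then represented by a density. Only the scalar Hahn--Banach and Radon--Nikodym theorems are needed. We use the former in its convex form: if a finite convex function on a vector space majorizes a linear functional on a subspace, then it majorizes some linear extension of that functional to the whole space.

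\begin{theorem}\label{t:risk}
Suppose $p<\infty$, the operator $F:\Xf\to\Lc_p$ is given by \eqref{F} with a convex integrand and is continuous at $x$, and $\varrho:\Lc_p\to\Rb$ is convex and nondecreasing. Let $\varphi=\varrho\circ F$. Then $\partial\varphi(x)$ is nonempty and consists exactly of the functionals
\begin{equation}\label{risk}
h\mapsto\Eb\big[\zeta\langle s,h\rangle\big],\qquad \zeta\in\partial\varrho(F(x)),\quad s\in\Sc(x).
\end{equation}
\end{theorem}

\begin{proof}
Every $\zeta\in\partial\varrho(F(x))$ is nonnegative, because $\varrho$ is nondecreasing. The functional \eqref{risk} is continuous by Theorem \ref{t:partial}. It belongs to $\partial\varphi(x)$, since
\[
\Eb\big[\zeta\langle s,h\rangle\big]\le\Eb\big[\zeta\,(F(x+h)-F(x))\big]\le\varphi(x+h)-\varphi(x).
\]

Now let $\gamma$ be any linear functional on $\Xf$, not assumed continuous, with $\gamma(h)\le\varphi(x+h)-\varphi(x)$ for all $h$. At least one exists, by the Hahn--Banach theorem applied to the subspace $\{0\}$. It suffices to show that $\gamma$ has the form \eqref{risk}.

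Let $\Wf$ be the vector space of functions $w=\sum_i\one_{B_i}h_i$, where $\{B_i\}\subseteq\Fc$ is a finite partition of $\Omega$ and $h_i\in\Xf$. For such $w$, put
\[
\Delta(w)=g(w(\cdot),\cdot)=\sum_i\one_{B_i}\big(F(x+h_i)-F(x)\big)\in\Lc_p.
\]
Extending $\gamma$ from $\Xf\times\{0\}$ to $\Wf\times\Lc_p$, we obtain linear functionals $\lambda$ on $\Wf$ and $\mu$ on $\Lc_p$ such that $\lambda=\gamma$ on $\Xf$ and
\begin{equation}\label{HB}
\lambda(w)+\mu(Z)\le\varrho\big(F(x)+\Delta(w)+Z\big)-\varrho\big(F(x)\big),\quad w\in\Wf,\ Z\in\Lc_p.
\end{equation}
This is possible because the right-hand side is finite and convex in $(w,Z)$.

For $w=0$ and $Z\le0$, inequality \eqref{HB} gives $\mu(Z)\le0$. Thus $\mu$ is a positive functional on $\Lc_p$, and hence is continuous. Since $p<\infty$, we have $\mu(Z)=\Eb[\zeta Z]$ with $\zeta\ge0$, and \eqref{HB} with $w=0$ shows that $\zeta\in\partial\varrho(F(x))$. Next, taking $w=\pm\one_Bh$ and $Z=-\Delta(w)$, we get
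\[
-\Eb\big[\one_B\zeta\Delta(-h)\big]\le\lambda(\one_Bh)\le\Eb\big[\one_B\zeta\Delta(h)\big],\quad B\in\Fc,\ h\in\Xf.
\]
The additive set function $B\mapsto\lambda(\one_Bh)$ is therefore countably additive and absolutely continuous with respect to $P$. Its density $Th\in\Lc_1$ is linear in $h$ and satisfies $Th\le\zeta\Delta(h)$. Lemma \ref{l:key}, applied to $T$ and the integrand $\zeta f$, gives a weak$^*$ measurable $v$ such that
\[
v(\omega)\in\partial(\zeta f)(x(\omega),\omega)\ \text{ a.s.},\qquad \gamma(h)=\Eb[Th]=\Eb\big[\langle v,h\rangle\big],\quad h\in\Xf.
\]
In the special case $\varrho=\Eb$ we have $\zeta=1$, so the argument so far shows that $\Sc(x)$ contains some element $s_0$. For a general $\varrho$, put $s=v/\zeta$ on $\{\zeta>0\}$ and $s=s_0$ on $\{\zeta=0\}$, where $v$ vanishes almost surely. Then $s\in\Sc(x)$ and $v=\zeta s$.
\end{proof}

For $\Gc=\Fc$, Theorem \ref{t:partial} and H\"older's inequality give $\zeta s\in\Lc_{q'}(\Omega,\Fc,P;\Yf^*)$ with $1/p'+1/q'=1$, and we obtain \cite[Thm.~2.2]{DR}. For a general $\Gc$, the functional \eqref{risk} is the conditional expectation $\Eb[\zeta s\,|\,\Gc]$ of \cite[Thm.~3.2]{DR}, understood through its action on $\Xf$.

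\section*{Conclusions}

The subdifferential formula of \cite{DR} follows from the subgradient inequality in the directions $y$ and $h-y$, with $y$ in a countable dense set, together with H\"older's inequality and its converse. The local property of subgradients becomes a consequence of the formula. The representation step requires only that the decision space contain the constants, so it covers all exponents and all information structures at once.

\begin{thebibliography}{99}

\bibitem{AT} W.~Arendt and S.~Thomaschewski. Local operators and forms. \emph{Positivity}, 9:357--367, 2005.

\bibitem{CV} C.~Castaing and M.~Valadier. \emph{Convex Analysis and Measurable Multifunctions}. Lecture Notes in Mathematics 580. Springer, 1977.

\bibitem{DR} D.~Dentcheva and A.~Ruszczy\'nski. Subdifferentials of convex operators valued in the space of integrable functions with application to risk-averse optimization. arXiv:2511.05348, 2025.

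\bibitem{DU} J.~Diestel and J.~J. Uhl, Jr. \emph{Vector Measures}. Mathematical Surveys 15. American Mathematical Society, 1977.

\bibitem{DP} N.~Dunford and B.~J. Pettis. Linear operations on summable functions. \emph{Trans. Amer. Math. Soc.}, 47:323--392, 1940.

\bibitem{DIKO} H.~Duru, S.~Ilter, A.~Kitover, and M.~Orhon. Operators commuting with $L^\infty$ on K\"othe--Bochner spaces. arXiv:2610.24853, 2026.

\bibitem{IL} A.~D. Ioffe and V.~L. Levin. Subdifferentials of convex functions. \emph{Trudy Moskov. Mat. Obshch.}, 26:3--73, 1972.

\bibitem{MN} D.~Mugnolo and R.~Nittka. Properties of representations of operators acting between spaces of vector-valued functions. arXiv:0903.2038, 2009.

\bibitem{Roc} R.~T. Rockafellar. Convex integral functionals and duality. In \emph{Contributions to Nonlinear Functional Analysis}, pages 215--236. Academic Press, 1971.

\bibitem{Ste} C.~Stegall. The Radon--Nikodym property in conjugate Banach spaces. \emph{Trans. Amer. Math. Soc.}, 206:213--223, 1975.

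\bibitem{Str} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{Val} M.~Valadier. Sous-diff\'erentiabilit\'e de fonctions convexes \`a valeurs dans un espace vectoriel ordonn\'e. \emph{Math. Scand.}, 30:65--74, 1972.

\end{thebibliography}

\end{document}
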